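# A short proof that univariate clique partitioning is polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hansen, Jaumard and Simeone showed that $N$ points on a line can be partitioned into $M$ clusters with minimum sum of within-cluster distances in $O(N^5M^2)$ time. We give a short, self-contained proof with the better bound $O(N^4M^2)$. A comparison of two walks shows that some optimal partition is nested. A nested partition is then taken apart either by cutting it in two or by deleting its two extreme points. A brief derivation of the known linear bound for $M=2$ and sorted points is also included.

*Keywords:* Clustering; Clique partitioning; Nested partition; Dynamic programming

## 1. Introduction

Let $O=\{1,2,\ldots,N\}$ be a set of *entities* located at points $x_1\leqslant x_2\leqslant\cdots\leqslant x_N$ of the real line. Points may coincide; words such as "first", "between" and "interval" always refer to the order of the indices. For a *cluster* $C\subseteq O$ put

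$$d(C)=\sum_{k,\ell\in C,\ k<\ell}(x_\ell-x_k).$$

Given $1\leqslant M\leqslant N$, *univariate Euclidean clique partitioning* asks for a partition $(C_1,\ldots,C_M)$ of $O$ whose *value* $d(C_1)+\cdots+d(C_M)$ is minimum. We treat partitions as ordered lists and allow empty clusters. This does not change the optimum: if one cluster is empty, another has at least two entities, and moving one of them to the empty cluster does not increase the value. Running times count arithmetic operations and comparisons.

With arbitrary dissimilarities in place of distances on a line, the problem is NP-hard [3]. On a line, many clustering criteria admit an optimal partition into intervals, which dynamic programming finds easily [8]. The present criterion does not, as the following example shows (see [1,4]).

**Example 1.** Take $M=2$ and the points $0,1,1,1,2$. The partition $(\{2,3,4\},\{1,5\})$ has value $2$, whereas every partition into two nonempty intervals has value $3$.

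Let $H(C)=\{k\in O:\min C\leqslant k\leqslant\max C\}$, with $H(\emptyset)=\emptyset$. A partition $(C_1,\ldots,C_p)$ of a subset of $O$ is *nested* if

$$H(C_a)\cap C_b=\emptyset\qquad\text{whenever } a<b.$$

Boros and Hammer [1] discovered that optimal partitions are nested, up to the numbering of their clusters. Hwang, Rothblum and Yao [5] gave another proof, and Boros and Hwang [2] treated more general costs with prescribed cluster sizes. We need only the existence of one nested optimum, in the following form, which is proved below.

**Theorem 2.** *Some optimal partition is nested and satisfies $|C_1|\geqslant\cdots\geqslant|C_M|$.*

Taking nestedness as known, Hansen, Jaumard and Simeone [4, Theorem 6] solved the problem in $O(N^5M^2)$ time, answering a question of [1]. They arrange the clusters in an encompassment tree and scan each cluster from left to right. To account for a partly scanned cluster they introduce relative distances and a "charge", which is tabulated with five indices.

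The purpose of this note is to prove their result more simply. In Section 2 clusters are built from the inside out. Every finite table entry is then the ordinary value of a partition, so the tree, the relative distances and the charge are not needed. One index disappears as well, which gives an $O(N^4M^2)$ algorithm. Coincident points need no separate treatment. Section 3, on which this proof does not depend, condenses the linear algorithm of [4] for $M=2$.

We first prove Theorem 2. The general method of rearranging two clusters at a time is studied in [5], and counting the pairs that cross each gap is a device used in [4] and by Karpinski, Lingas and Sledneu [6]. The argument is given to make the note self-contained, and no priority over [1,2,5] is claimed for the exchange it uses.

**Proposition 3.** *Let $A$ and $B$ be disjoint clusters with $|A|\geqslant|B|$ and $H(A)\cap B\neq\emptyset$. Then $A\cup B$ has a partition $(A',B')$ such that*

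$$|A'|=|A|,\qquad H(A')\subsetneq H(A),\qquad d(A')+d(B')\leqslant d(A)+d(B).$$

**Proof.** The other entities play no role, so assume $A\cup B=\{1,\ldots,n\}$. Put $c=(|A|-|B|)/2\geqslant0$, and let $e_k=1$ for $k\in A$ and $e_k=-1$ for $k\in B$. The walk

$$u_k=-c+e_1+\cdots+e_k$$

goes from $u_0=-c$ to $u_n=c$. For given $k$, the number of pairs $i\leqslant k<j$ lying in a common cluster is

$$\sum_{i\leqslant k<j}\frac{1+e_ie_j}{2}=\frac{k(n-k)+(c+u_k)(c-u_k)}{2}.$$

Therefore

$$d(A)+d(B)=\frac12\sum_{k=1}^{n-1}\bigl(k(n-k)+c^2-u_k^2\bigr)(x_{k+1}-x_k).\tag{1}$$

So reordering the steps cannot increase the value if it decreases no $|u_k|$.

Let $z\geqslant1$ be the smallest index with $u_z\geqslant0$. Then $u_{z-1}\leqslant0\leqslant u_z$, whence $z\in A$. Reorder the steps before step $z$ so that the down steps come first, and those after step $z$ so that the up steps come first. This gives a partition $(A',B')$ with the same sizes, whose walk $u'$ agrees with $u$ at $0$, $z-1$, $z$ and $n$. Since $u_0,u_{z-1}\leqslant0\leqslant u_z,u_n$, and since $|u_k|\leqslant|u_m|+|k-m|$ for all $k$ and $m$, we have

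$$\begin{aligned}
-u'_k&=\min\{|u_0|+k,\ |u_{z-1}|+(z-1-k)\}\geqslant|u_k| &&\text{for }0\leqslant k<z,\\
u'_k&=\min\{|u_z|+(k-z),\ |u_n|+(n-k)\}\geqslant|u_k| &&\text{for }z\leqslant k\leqslant n.
\end{aligned}$$

By (1), the value has not increased.

Finally, $A'$ is an interval containing $z$, with as many entities on each side of $z$ as $A$ has. Hence $H(A')\subseteq H(A)$, and the inclusion is strict because $A$ is not an interval. □

**Proof of Theorem 2.** Among the optimal partitions with $|C_1|\geqslant\cdots\geqslant|C_M|$, choose one for which the vector $(|H(C_1)|,\ldots,|H(C_M)|)$ is lexicographically smallest. Suppose that $H(C_a)$ meets $C_b$ for some $a<b$. Applying Proposition 3 to $C_a$ and $C_b$ preserves optimality and all sizes, leaves $C_1,\ldots,C_{a-1}$ unchanged, and decreases $|H(C_a)|$. This contradicts the choice of the partition. □

## 2. A polynomial algorithm

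Let a cluster $C$ have $s\geqslant2$ entities, the first being $i$ and the last $j$. For each of its other $s-2$ entities, the distances to $x_i$ and to $x_j$ add up to $x_j-x_i$. Hence

$$d(C)=(s-1)(x_j-x_i)+d(C\setminus\{i,j\}).\tag{2}$$

This identity is familiar from the computation of Gini's mean difference. It shows that the cost of adding two extreme entities to a cluster depends on the cluster only through its size. We can therefore use the standard recursion for noncrossing structures, in which one either pairs the two ends of an interval or cuts the interval in two (compare [7]).

Let $I\subseteq O$ be an interval, possibly empty, and let $p\geqslant1$. Denote by $f(I,p,s)$ the smallest value of a nested partition $(C_1,\ldots,C_p)$ of $I$ with $|C_p|=s$. It is $+\infty$ if there is no such partition, in particular if $s<0$ or $s>|I|$. As in [4], we also keep the smallest value $g(I,p)$ with no condition on the size. Put $g(\emptyset,0)=0$ and $g(I,0)=+\infty$ for $I\neq\emptyset$. Directly from the definitions,

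$$f(I,p,0)=g(I,p-1),\qquad f(\{i\},p,1)=0,\qquad g(I,p)=\min_{0\leqslant s\leqslant|I|}f(I,p,s).\tag{3}$$

One formula gives all the remaining entries.

**Proposition 4.** *Let $I=\{i,\ldots,j\}$ with $i<j$, let $p\geqslant1$ and let $1\leqslant s\leqslant|I|$. Then*

$$f(I,p,s)=\min\Bigl\{(s-1)(x_j-x_i)+f(I\setminus\{i,j\},p,s-2),\ \ \min_{J,\,q}\bigl[g(J,q)+f(I\setminus J,p-q,s)\bigr]\Bigr\},\tag{4}$$

*where $J$ ranges over the nonempty proper initial and final segments of $I$, and $1\leqslant q<p$.*

**Proof.** Every finite term on the right is the value of a nested partition of $I$ into $p$ clusters, the last of size $s$. For the first term, add $i$ and $j$ to the last cluster and use (2). Nestedness is kept because $i$ and $j$ lie outside $H(C_a)$ for all $a<p$. For the other terms, list the clusters of $J$ before those of $I\setminus J$. Nestedness is kept because $J$ is an interval. This proves "$\leqslant$".

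Conversely, let $(C_1,\ldots,C_p)$ attain $f(I,p,s)<+\infty$. If $i,j\in C_p$, deleting them leaves a nested partition, so by (2) the value is at least the first term. Otherwise, by symmetry, suppose that $i\notin C_p$. Put $k=\min C_p$ and $J=\{i,\ldots,k-1\}$. Since $k\notin H(C_a)$ for $a<p$, no cluster meets both $J$ and $I\setminus J$. Let $q$ clusters meet $J$; then $1\leqslant q<p$. Taken in their original order, they form a nested partition of $J$, and the others form a nested partition of $I\setminus J$ ending with $C_p$. The value is thus at least $g(J,q)+f(I\setminus J,p-q,s)$. □

**Algorithm Peel or Cut (PC)**

(a) *Input*

Points $x_1\leqslant\cdots\leqslant x_N$ (sorted first if necessary) and the number $M\leqslant N$ of clusters.

(b) *Initialization*

Set $g(\emptyset,0)=0$, and $g(I,0)=+\infty$ for every nonempty interval $I$.

(c) *General step*

For each interval $I$, in order of increasing size starting with $\emptyset$, and for $p=1,\ldots,M$: compute $f(I,p,s)$ for $s=0,\ldots,|I|$ and then $g(I,p)$, by (3) and (4). Record a term attaining each minimum.

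(d) *Optimal solution*

Trace the recorded terms back from $g(O,M)$ to obtain a partition. Fill any empty clusters as in Section 1.

**Theorem 5.** *For any $N$ points on a line, distinct or not, and any $1\leqslant M\leqslant N$, Algorithm PC finds a partition into $M$ nonempty clusters with minimum sum of within-cluster distances in $O(N^4M^2)$ time.*

**Proof.** Each entry of $f$ is computed from entries for shorter intervals, or for the same interval and a smaller $p$, and these are already available. By (3) and Proposition 4 the tables are correct. By Theorem 2, $g(O,M)$ is the optimal value.

There are $O(N^2)$ intervals, hence $O(N^3M)$ entries, and each is a minimum of $O(NM)$ terms. Sorting and step (d) are dominated by this work. □

As in [4], the same run yields optimal partitions into every number $p\leqslant M$ of clusters: it suffices to start step (d) from $g(O,p)$.

## 3. The case $M=2$

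For two clusters a linear algorithm is given in [4, Theorem 11]. The sweep below and the two monotonicity properties behind it come from that paper. The size condition in Theorem 2 lets us omit its second phase, and prefix sums replace its updating rules.

**Theorem 6.** *If the points are given in sorted order, an optimal partition into two clusters can be found in $O(N)$ time.*

**Proof.** For $0\leqslant i\leqslant j\leqslant N$, let $F(i,j)$ be the value of the bipartition with $C_1=\{i+1,\ldots,j\}$. By Theorem 2, some optimal bipartition has this form with $i\leqslant|C_2|\leqslant N/2$.

In a cluster $C$ of size $s$, the $t$th point has coefficient $2t-s-1$ in $d(C)$. So on each of the ranges $k\leqslant i$, $i<k\leqslant j$ and $k>j$, the coefficient of $x_k$ in $F(i,j)$ is $2k$ plus a constant. Once the prefix sums of $x_k$ and of $kx_k$ are known, any $F(i,j)$ can therefore be evaluated in constant time.

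For $j>i$, transferring entity $j$ from $C_2$ to $C_1$ gives

$$\Delta(i,j):=F(i,j)-F(i,j-1)=(N-2i)x_j+\sum_{k\leqslant i}x_k-\sum_{k>i}x_k.\tag{5}$$

For $i\leqslant N/2$ this is nondecreasing in $j$. Hence $F(i,\cdot)$ is minimized at $j(i)$, the smallest $j\geqslant i$ such that $j=N$ or $\Delta(i,j+1)\geqslant0$. Moreover, by (5),

$$\Delta(i+1,j)-\Delta(i,j)=2(x_{i+1}-x_j)\leqslant0\qquad\text{for } j>i+1,$$

so $j(i+1)\geqslant j(i)$. The search for $j(i+1)$ may thus start at $\max\{j(i),i+1\}$, and one left-to-right sweep finds $j(i)$ for all $i\leqslant N/2$ in $O(N)$ time. The smallest of the values $F(i,j(i))$ is the optimum. □
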